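# Removing the Exponential Overhead from Nested Dataflow Scheduling with Polylogarithmic Cache Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-bounded (SB) schedulers map nested parallel and nested dataflow (ND) programs to a tree of caches. On a machine with $h$ levels, the running time guarantee of Dinh, Simhadri and Tang exceeds the perfectly balanced time by a factor that can be exponential in $h$. We give a randomized online SB scheduler whose expected running time on $p$ processors is at most
$$\frac1p\sum_{j=0}^{h-1}C_j\Big((1+\varepsilon)\,Q^*(t;\sigma M_j)+\varepsilon\,\widehat Q_\alpha(t;\sigma M_j)\Big)$$
for every $h$. Here $M_j$ and $C_j$ are the cache size and miss cost at level $j$, and $Q^*$ and $\widehat Q_\alpha$ are the parallel and effective cache complexities of the program $t$. The bound holds for each fixed $\alpha\in(0,1)$, on machines with parallelism at most $\alpha$, for inputs large enough to occupy the machine. As in earlier work, the scheduler's bookkeeping is not charged.

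The price is a smaller dilation $\sigma$. Instead of being $3$, its inverse is polynomial in $h$, $1/\varepsilon$ and the logarithm of the machine parameters. A price polynomial in $h$ is necessary: on some machines and fork-join programs, every SB schedule with dilation $\sigma$ has overhead at least $\frac14(1+\sigma/4)^{h-1}$. We also bound our scheduler's running time with no assumption on parallelism, and compare it with the best offline SB schedule on smaller caches.

## 1. Introduction

A scheduler for a tree of caches must decide when each part of a program runs, and where. A **space-bounded (SB) scheduler** makes the second decision by size. A task that touches at most a fraction $\sigma$ of a cache is **anchored** to one such cache and runs entirely beneath it, so its data is loaded there only once. The fraction $\sigma$ is the **dilation**.

Anchoring costs some load balance. For example, a tile of a dynamic programming table begins and ends with a narrow wavefront, during which most processors assigned to the tile are idle. Its subtiles do the same one level down, and the losses multiply.

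The running time theorem of Dinh, Simhadri and Tang [7, Section 4] reflects this. It extends a theorem of Blelloch, Fineman, Gibbons and Simhadri [2] from fork-join programs to the nested dataflow (ND) model. Suppose that a program $t$ is large enough, and that its parallelizability exceeds the parallelism of the machine by a constant. With fan-outs $f_j$, an exponent $\alpha\le1$ and a constant $0<z<1$, their bound is
$$v_h\cdot\frac1p\sum_{j=0}^{h-1}\widehat Q_\alpha(t;M_j/3)\,C_j,\qquad v_h=2\prod_{j=1}^{h-1}\left(\frac1z+\frac{f_j}{(1-z)(M_j/M_{j-1})^{\alpha}}\right).\tag{1}$$
When the fan-outs and size ratios are constants, $v_h$ is exponential in $h$, and hence polynomial in the number of processors $p$.

*The losses multiply because a task holds its share of the machine whether or not it uses it.* Our scheduler reserves nothing. It only limits how many processors and how much cache each task may use at a time. Tasks are placed at random, and the limits make an overflow unlikely.

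**Our Contributions:** Below, $L$ is logarithmic in $1/\varepsilon$ and the machine parameters, and does not depend on the input. If cache sizes at least double at each level, then $h=O(L)$, so a polynomial in $h$ and $L$ is polylogarithmic.

- **Near-perfect load balance at any depth.** For fixed $\alpha\in(0,1)$ and large enough inputs, we replace $v_h$ by $1+2\varepsilon$ in expectation, at dilation $(\varepsilon/hL)^{O(1)}$ (Theorem 1). No gap between $\alpha$ and the parallelism of the machine is needed. The leading term involves only $Q^*$, and the larger quantity $\widehat Q_\alpha$ is multiplied by $\varepsilon$. The case $\alpha=1$ is covered if the first-level caches are not too small.

- **A guarantee for arbitrary programs.** The same scheduler has a bound that assumes nothing about parallelism (Theorem 2). Suppose that footprints can be loaded in parallel. Then it is within a factor $O(h^2L)$ of every offline SB schedule of the same tasks on caches smaller by a factor $\Theta(h^3L)$.

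- **The dilation must shrink.** For every integer $1/\sigma$, there are machines and fork-join programs on which all SB schedules have overhead at least $\frac14(1+\sigma/4)^{h-1}$ (Theorem 10). So the exponential in (1) cannot be removed at dilation $1/3$. On the instance for $\sigma=1/3$, our scheduler with its smaller dilation is faster than all such schedules by a factor $p^{\Omega(1)}$ (Corollary 11).

## 2. Nested Dataflow Programs on Cache Hierarchies

**Machine Model.** A Parallel Memory Hierarchy (PMH) [1] is a symmetric tree of height $h\ge2$. The processors are at level $0$, and an unbounded memory is at level $h$. A level-$j$ node has $f_j$ children and $p_j=f_1\cdots f_j$ processors beneath it, with $p_0=1$ and $p=p_h$.

The sizes satisfy $1\le M_0\le\dots\le M_{h-1}$ and $M_j\ge p_j$. Cache lines hold one word. An instruction costs $C_0$, and a miss at level $j\ge1$ adds $C_j$. All costs are positive integers. The machine has **parallelism at most $\alpha$** if $f_j\le(M_j/M_{j-1})^\alpha$ for $1\le j<h$.

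**Terminology.** An ND program $t$ is a spawn tree built from serial, parallel and fire constructs [7]. We take its leaves to be instructions that touch one word each. Thus a strand is a serial composition of instructions, and the constant cost of a glue node is counted as an instruction. The program is race-free and does not depend on the scheduler's random choices. The only property of the constructs that we use is that all dependencies go from left to right in the tree.

The **size** $s(u)$ of a subtree is the number of distinct words it touches. Fix a dilation $\sigma\in(0,1]$. The only **$h$-task** is $t$, and the **$0$-tasks** are the instructions. For $1\le j<h$, the **$j$-tasks** are the maximal subtrees of size at most $\sigma M_j$. If $\sigma M_j<1$, they are the instructions. A subtree that occurs at several levels counts as a different task at each.

Let $\mathcal T_j(v)$ be the set of $j$-tasks inside $v$. The **children** of a $k$-task $v$ are the members of $\mathcal T_{k-1}(v)$. A child **precedes** a sibling if some dependency goes from the first to the second. A **chain** of $v$ is a sequence of children, each preceding the next. A task is **ready** when all siblings that precede it are done.

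**Charges.** Each instruction carries one charge at level $0$. For $1\le j<h$, each $j$-task $u$ incurs $s(u)$ charges at level $j$, one for each of its words. Two conventions for paying them appear in [7], and we allow both.

- With **demand loading**, the first instruction of $u$ to touch a word carries the charge. This is the latency-added cost of [7]. All metrics then refer to the charges in the schedule being analyzed.
- With **bulk loading**, $u$ has $s(u)$ additional, mutually independent children called **loads**, which precede its other children. Each load carries one charge at level $j$. It counts as a task of size $1$ at every lower level and incurs no further charges. This convention gives the base case of the effective cache complexity in [7].

An **operation** is an instruction or a load. If operation $x$ carries $\mu_j(x)\in\{0,1\}$ charges at level $j$, its duration is $\sum_j\mu_j(x)C_j$. Let $W(v)$ be the total duration of the operations in $v$.

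**SB Schedules.** Following [12], with migration also allowed, we call a schedule space-bounded if two properties hold at all times.

- **Anchor:** Each task is anchored to at most one node of its level. It is anchored only while it is ready and not done, and only beneath the current anchor of its parent. An operation progresses only while anchored to a processor, and a processor holds at most one operation.
- **Boundedness:** The tasks anchored to a level-$j$ cache have total size at most $M_j$.

This class includes the schedules of [7]. Our upper bounds pay for reloading the data of every task that moves, while our lower bounds allow moves for free. As in [7], the scheduler is told the sizes of tasks, and its bookkeeping is not charged.

**Metrics.** Let $Q^*_j=\sum_x\mu_j(x)$. For $j\ge1$ this is the parallel cache complexity $Q^*(t;\sigma M_j)$, and $Q^*_0$ is the number of instructions. So $W(t)=\sum_jC_jQ^*_j$, and $W(t)/p$ is the perfectly balanced running time.

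**Definition (Effective cache complexity).** Fix $0<\alpha\le1$. For an operation, let $\widehat Q_j(x)=\mu_j(x)$. For a $k$-task $v$ with $k\ge1$, let
$$\widehat Q_j(v)=\max\Bigg\{\sum_{u\in\mathcal T_{k-1}(v)}\widehat Q_j(u),\ \ s(v)^\alpha\max_\chi\sum_{u\in\chi}\frac{\widehat Q_j(u)}{s(u)^\alpha}\Bigg\},$$
where $\chi$ ranges over the chains of $v$. We write $\widehat Q_j$, or $\widehat Q_\alpha(t;\sigma M_j)$, for $\widehat Q_j(t)$.

This is the level-by-level recursion used in the running time analysis of [7], without the ceilings, which only increase it. With bulk loading it gives $\widehat Q_j(u)=s(u)$ for a $j$-task $u$ of the program, as in [7]. The definition displayed in [7] can also be read as jumping from $t$ to the $j$-tasks in one step. The appendix shows that (1) fails under that reading.

## 3. A Quota Scheduler for the ND Model

The scheduler has two parts. A deterministic **plan** decides when tasks run, without knowing where. A random **placement** decides where they run, without changing the plan. Both are computed online.

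**Parameters.** Fix $0<\varepsilon\le1$ and put
$$\Gamma=\sum_{j<h}M_jC_j,\qquad L=\ln\frac{200hp\Gamma}{\varepsilon},\qquad \delta=\frac{\varepsilon^2}{200hL},\qquad \eta=\frac{\varepsilon}{12h^2},\qquad \theta=\eta\delta .$$
Thus $\theta=\varepsilon^3/(2400h^3L)$. The dilation may be any $\sigma\le\theta$.

Let $\ell$ be the largest level below $h$ such that $\delta p_\ell<1$ or $\sigma M_\ell<1$. Level $0$ qualifies, so $\ell$ exists. We call the $\ell$-tasks **units**. A unit $u$ is run by one processor, from left to right with the loads of each task first, in $W(u)$ steps.

**The Plan.** A unit has **weight** $w(u)=1$. For $\ell<j<h$, a $j$-task has weight $w(u)=s(u)p_j/M_j$, which is at most $\theta p_j$. A $k$-task has the **quota**
$$b_k=\delta p_k\quad(\ell<k<h),\qquad b_h=(1-\varepsilon/4)\,p .$$

A task is **open** from the time the plan starts it until it is done. For a $k$-task $v$ and $\ell\le j<k$, let $U_j(v)$ be the total weight of the open $j$-tasks inside $v$. We say that $v$ is **$j$-full** if $U_j(v)\ge b_k$.

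Initially only $t$ is open. At the start of each time step, the plan closes the tasks that are done. It then applies the following rule to one task at a time, in a fixed order, for as long as possible.

> For $\ell\le j<h$, open a ready, unstarted $j$-task if its parent is open and none of its proper ancestors is $j$-full.

Every open unit then runs for one step.

Some unit runs in every step until $t$ is done. Otherwise, take an open task of the lowest level $k>\ell$. It has a ready, unstarted child. No $(k-1)$-task is open, so no task is $(k-1)$-full, and the rule still applies. Hence the plan ends after $T_0\le W(t)$ steps.

A quota is exceeded by less than the weight of one task. For $\ell<k<h$ we have $b_k\ge1$, so every $k$-task $v$ satisfies
$$U_\ell(v)\le2b_k,\qquad U_j(v)\le b_k+\theta p_j\le(1+\eta)b_k\quad(\ell<j<k).\tag{2}$$
At the root, $U_\ell(t)\le\lceil b_h\rceil\le p$. If $\ell<h-1$, then $\delta p\ge1$, and so
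$$U_j(t)\le b_h+\delta p\le(1-\varepsilon/5)\,p\qquad(\ell\le j<h).\tag{3}$$

**The Placement.** A **labeling** gives each $k$-task with $\ell<k<h$ an independent uniform label in $\{1,\dots,f_{k+1}\}$, drawn when first needed. The task is sent to that child of its parent's node. A labeling **fits** a step of the plan if:

1. the tasks sent to each level-$(\ell+1)$ node contain at most $p_{\ell+1}$ open units; and
2. for $\ell<j<h$, the open $j$-tasks sent to each level-$j$ cache have total weight at most $p_j$, that is, total size at most $M_j$.

While the labeling fits, the machine follows the plan step by step. A newly opened unit takes any idle processor beneath its parent's node, and one exists by condition 1. An operation that finishes early waits out its charged duration.

Boundedness holds above level $\ell$ by condition 2. A cache at a level $j\le\ell$ holds at most one $j$-task per processor. If $\sigma M_j<1$, their total size is at most $p_j\le M_j$. Otherwise $\delta p_\ell<1$, and their total size is at most $p_j\sigma M_j\le M_j$.

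If the labeling does not fit the next step, the scheduler **redraws**. It pauses the plan and lets the operations in progress finish, which takes time at most $\Gamma$. It draws fresh labelings until one fits, and moves the open tasks accordingly. It then reloads the words that these tasks had loaded, level by level from the top, using one processor per cache. This takes time at most $\Gamma$ as well. The plan then resumes unchanged.

**Running time analysis.** Let $T$ be the running time on the machine, including redraws. Our main result is the following.

**Theorem 1.** *Let $0<\alpha\le1$, and consider an $h$-level PMH with parallelism at most $\alpha$. Let the dilation satisfy*
$$\sigma^\alpha\le\theta\qquad\text{and}\qquad\sigma^{1-\alpha}p_1\le\theta M_1^\alpha.\tag{4}$$
*Let $t$ be an ND program with*
$$f_h\le\big(3s(t)/M_{h-1}\big)^\alpha\qquad\text{and}\qquad p\le3\theta\,s(t)^\alpha.\tag{5}$$
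*Then, under either loading convention,*
$$\mathbb E[T]\le\frac1p\sum_{j=0}^{h-1}C_j\Big((1+\varepsilon)\,Q^*_j+\varepsilon\,\widehat Q_j\Big).$$

For $\alpha<1$, the choice $\sigma=\theta^{1/\min\{\alpha,1-\alpha\}}$ satisfies (4), since $p_1\le M_1^\alpha$. For $\alpha=1$, the choice $\sigma=\theta$ does, provided that $M_1\ge p_1/\theta$. Condition (5) says that the input is large enough. For $\alpha=1$, its first part is the size hypothesis of [7], and its second part then follows from (4).

Since $Q^*_j\le\widehat Q_j$, the overhead is at most $1+2\varepsilon$. To compare with (1) at equal cache sizes, suppose that $\widehat Q_j=O(Q^*_j)$ and that $Q^*(t;\sigma M)=O(\sigma^{-\kappa}Q^*(t;M/3))$ for a constant $\kappa$. Then, for fixed $\alpha$, Theorem 1 replaces $v_h$ in (1) by $(hL)^{O(1)}$. The cache bounds in [7] scale in this way, with $\kappa=1/2$ for the dense matrix algorithms and $\kappa=1$ for longest common subsequence.

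We derive Theorem 1 from a bound that does not mention $\alpha$. It uses a metric that combines work, dependencies and cache occupancy.

**Definition (Floor).** The floor of an operation is $B(x)=W(x)$. For a $k$-task $v$ with $k\ge1$, let $D(v)=\max_\chi\sum_{u\in\chi}B(u)$, where $\chi$ ranges over the chains of $v$, and let
$$B(v)=\max\Bigg\{\frac{W(v)}{p_k},\ \ D(v),\ \ \max_j\ \frac{p_j}{p_k\,\theta M_j}\sum_{u\in\mathcal T_j(v)}s(u)B(u)\Bigg\}.$$
The inner maximum is over the levels $1\le j<k$ with $\sigma M_j\ge1$, and is $0$ if there are none.

**Theorem 2.** *For every ND program, every PMH as in Section 2, and every $\sigma\le\theta$,*
$$\mathbb E[T]\le(1+\varepsilon)\frac{W(t)}p+\frac\varepsilon4B(t)+\frac{3h}\delta D(t).\tag{6}$$
*Moreover, take bulk loading and $\varepsilon=1$. Let $T^*$ be the length of any SB schedule with dilation $\sigma$ that anchors total size at most $\theta M_j$ to each level-$j$ cache. Then $\mathbb E[T]=O(h^2L)\,T^*$.*

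Lemmas 3–5 bound the length of the plan, and Lemmas 6 and 7 bound the cost of placing it. Lemmas 8 and 9 relate the floor to $T^*$ and to the effective cache complexity.

Call an open $k$-task **unblocked** if none of its proper ancestors is $i$-full for any $\ell\le i<k$. Nothing outside such a task delays anything inside it. The root and all open units are unblocked. Let $\Lambda(u)$ be the number of steps in which $u$ is open and unblocked. In a given step, let $P(v)$ be the total weight of the unblocked open proper descendants of $v$ at levels $\ell$ and above.

**Lemma 3.** *Suppose that in some step a $k$-task $v$ is $j$-full, and no proper ancestor of $v$ is $i$-full for any $i<j$. Then $P(v)\ge b_k(1+\eta)^{-(j-\ell)}$.*

*Proof.* We use induction on $j$. If $v$ is $i$-full for some $i<j$, the induction hypothesis gives a stronger bound, so assume that it is not.

Consider the proper descendants of $v$ above level $j$ that are $i$-full for some $i<j$. Let $\mathcal F$ be the set of maximal ones. Its members are disjoint, and it is empty if $j=\ell$. An open $j$-task in $v$ that lies in no member of $\mathcal F$ is unblocked. Let $R$ be the total weight of these $j$-tasks.

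Let $a\in\mathcal F$ have level $k'$. By maximality and our assumptions on $v$, no proper ancestor of $a$ is $i$-full for any $i<j$. The induction hypothesis gives $P(a)\ge b_{k'}(1+\eta)^{-(j-1-\ell)}$. With (2), this yields $U_j(a)\le(1+\eta)^{j-\ell}P(a)$. Therefore
$$b_k\le U_j(v)=R+\sum_{a\in\mathcal F}U_j(a)\le(1+\eta)^{j-\ell}\Big(R+\sum_{a\in\mathcal F}P(a)\Big)\le(1+\eta)^{j-\ell}P(v).\qquad\square$$

**Lemma 4.** *For every $k$-task $v$ with $\ell<k\le h$,*
$$\Lambda(v)\le\frac{1+\varepsilon/11}{b_k}\Bigg(W(v)+\sum_{\ell<j<k}\ \sum_{u\in\mathcal T_j(v)}w(u)\Lambda(u)\Bigg)+\max_\chi\sum_{u\in\chi}\Lambda(u).$$

*Proof.* We split the steps in which $v$ is open and unblocked into two kinds.

In a step of the first kind, $v$ is $j$-full for some $j$. Lemma 3 gives $P(v)\ge b_k(1+\eta)^{-h}$, and $(1+\eta)^h\le e^{\varepsilon/12}\le1+\varepsilon/11$. The sum of $P(v)$ over all steps is $\sum_uw(u)\Lambda(u)$, taken over the proper descendants of $v$ at levels $\ell$ and above. The units contribute exactly $W(v)$ to this sum. So the first term bounds the number of these steps.

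In a step of the second kind, $v$ is not $j$-full for any $j$. Since $v$ is unblocked, each of its ready, unfinished children is then open and unblocked. Let $u_1$ be a child that finishes last. Let $u_{i+1}$ be a sibling that finishes last among those preceding $u_i$, for as long as one exists. These tasks form a chain, and whenever $v$ is open, one of them is ready and unfinished. So there are at most $\sum_i\Lambda(u_i)$ steps of the second kind. $\square$

The work $W(v)$ in Lemma 4 contains no idle time from lower levels, and the chain term has coefficient $1$. This is why the losses at different levels add.

**Lemma 5.** *For $\ell\le k<h$, every $k$-task $v$ satisfies $\Lambda(v)\le(2k+1)B(v)/\delta$. Moreover,*
$$T_0\le\Big(1+\frac\varepsilon{11}\Big)\Big(1+\frac\varepsilon3\Big)\Big(\frac{W(t)}p+\frac\varepsilon{12}B(t)\Big)+\frac{2h}\delta D(t).$$

*Proof.* A unit has $\Lambda(v)=W(v)$. If $\delta p_\ell<1$, then $W(v)\le p_\ell B(v)\le B(v)/\delta$. If $\sigma M_\ell<1$, then $v$ is a single operation, possibly preceded by one load per level. These operations are totally ordered, so the chain terms give $W(v)\le B(v)$.

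Now let $\ell<k\le h$, and assume the first claim below level $k$. By the third term of the floor,
$$\sum_{\ell<j<k}\ \sum_{u\in\mathcal T_j(v)}w(u)\Lambda(u)\le\sum_{j<k}\frac{2j+1}\delta\,\theta p_kB(v)\le\eta h^2p_kB(v)=\frac\varepsilon{12}\,p_kB(v).$$
The chain term in Lemma 4 is at most $(2k-1)D(v)/\delta$.

If $k<h$, then $b_k=\delta p_k$. Since $W(v)\le p_kB(v)$ and $D(v)\le B(v)$, we get
$$\Lambda(v)\le\Big(\frac{12}{11}\cdot\frac{13}{12}+2k-1\Big)\frac{B(v)}\delta\le(2k+1)\frac{B(v)}\delta.$$
If $k=h$, use $T_0=\Lambda(t)$ and $p/b_h\le1+\varepsilon/3$. $\square$

**Lemma 6.** *A random labeling fails to fit a fixed step of the plan with probability at most $q=hp\,e^{-L}$.*

*Proof.* If $\ell=h-1$, it always fits, because $U_\ell(t)\le p$. So let $\ell<h-1$. The open tasks in this step do not depend on the labeling.

Fix $j$ with $\ell\le j<h$, and a cache $X$ at level $j'=\max\{j,\ell+1\}$. For $j'\le k\le h$, let $X_k$ be the level-$k$ ancestor of $X$, with $X_{j'}=X$. Let $p_kZ_k$ be the total weight of the open $j$-tasks whose enclosing $k$-task is sent to $X_k$. The conditions for fitting are the inequalities $Z_{j'}\le1$, and there are at most $hp$ of them. By (3), $Z_h\le1-\varepsilon/5$.

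Let $k>j'$, and condition on the labels at levels $k$ and above. Then $Z_{k-1}=\sum_uc_u\xi_u$, where $u$ ranges over the open $(k-1)$-tasks whose parent is sent to $X_k$. The $\xi_u$ are independent indicators with mean $1/f_k$. The coefficient $c_u$ is $U_j(u)/p_{k-1}$, or $w(u)/p_j$ if $k-1=j$. We have $\sum_uc_u/f_k=Z_k$, and $c_u\le2\delta$ by (2) and the bound on weights.

Since $e^y-1\le y/(1-y)$ for $0\le y<1$, every $0<\lambda<1/(2\delta)$ satisfies
$$\mathbb E\big[e^{\lambda Z_{k-1}}\mid\text{labels at levels}\ge k\big]\le\exp\Big(\sum_u\frac{e^{\lambda c_u}-1}{f_k}\Big)\le\exp\Big(\frac{\lambda}{1-2\delta\lambda}\,Z_k\Big).$$
Each application of this inequality decreases $1/\lambda$ by $2\delta$. Start from $\lambda=\varepsilon/(20h\delta)$, so that $2h\delta\lambda=\varepsilon/10$, and apply it at most $h$ times. Markov's inequality gives
$$\Pr[Z_{j'}>1]\le\exp\Big(-\lambda+\lambda\,\frac{1-\varepsilon/5}{1-\varepsilon/10}\Big)\le e^{-\lambda\varepsilon/10}=e^{-L}.$$
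A union bound completes the proof. $\square$

**Lemma 7.** $\mathbb E[T]\le(1+\varepsilon/10)\,T_0$.

*Proof.* We have $q=\varepsilon/(200\Gamma)$. Divide the plan into blocks of $n=\min\{T_0,\lfloor1/(2q)\rfloor\}$ steps, the last possibly shorter. A fresh labeling is independent of the past. By Lemma 6, it is discarded in the block in which it was drawn with conditional probability at most $nq\le1/2$.

The first block starts with a fresh labeling. Its expected number of discards is therefore at most $2nq\le2qT_0$.

A later block may discard the labeling it inherits, and then at most one more in expectation. Later blocks exist only if $n=\lfloor1/(2q)\rfloor\ge1/(4q)$, so there are at most $4qT_0$ of them.

Thus at most $10qT_0$ labelings are discarded in expectation. Each costs time at most $2\Gamma$, and $20q\Gamma=\varepsilon/10$. $\square$

**Lemma 8.** *The length $T^*$ in Theorem 2 is at least $B(t)$.*

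*Proof.* We show by induction on $k$ that every $k$-task $v$ is anchored for a total time of at least $B(v)$. This is clear for operations. For $k\ge1$, the descendants of $v$ are anchored only while $v$ is, and we check the three terms of the floor.

First, at most $p_k$ operations of $v$ progress at once. Second, the tasks of a chain are anchored at disjoint times. Third, the anchored $j$-tasks inside $v$ have total size at most $(p_k/p_j)\theta M_j$ at any time, and each such task $u$ occupies space $s(u)$ for time at least $B(u)$. $\square$

*Proof of Theorem 2.* For $0<\varepsilon\le1$, convexity gives
$$(1+\varepsilon/10)(1+\varepsilon/11)(1+\varepsilon/3)\le1+0.6\,\varepsilon.$$
So Lemmas 5 and 7 imply (6). For the second statement, $W(t)/p$ and $D(t)$ are both at most $B(t)\le T^*$, and $h/\delta=O(h^2L)$ when $\varepsilon=1$. $\square$

**Lemma 9.** *Let $\widehat W(v)=\sum_jC_j\widehat Q_j(v)$. Under the hypotheses of Theorem 1,*
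$$B(t)\le\widehat W(t)/p\qquad\text{and}\qquad D(t)\le3\theta\,\widehat W(t)/p.$$

*Proof.* As in the separation lemma of [2, 7], we sum the inequalities that define $\widehat Q_j$ with weights $C_j$. For every task $v$, every lower level $j$ and every chain $\chi$ of $v$, this gives
$$W(v)\le\sum_{u\in\mathcal T_j(v)}\widehat W(u)\le\widehat W(v),\qquad\sum_{u\in\chi}\frac{\widehat W(u)}{s(u)^\alpha}\le\frac{\widehat W(v)}{s(v)^\alpha}.\tag{7}$$

Put $a_k=\max\{1,(\sigma M_k)^\alpha/p_k\}$ for $k<h$. The machine has parallelism at most $\alpha$, so $M_k^\alpha/p_k$ and $a_k$ are nondecreasing in $k$. If $u$ is a $j$-task with $j\ge1$ and $\sigma M_j\ge1$, then by (4),
$$a_jp_j\,s(u)^{1-\alpha}\le\max\{p_j(\sigma M_j)^{1-\alpha},\ \sigma M_j\}\le\theta M_j.\tag{8}$$

We claim that $B(v)\le a_k\widehat W(v)/s(v)^\alpha$ for every $k$-task $v$ with $k<h$. This holds for operations. Let $1\le k\le h$, and assume the claim below level $k$. By (7) and (8), the first and third terms of $B(v)$ are at most $\widehat W(v)/p_k$. By (7), $D(v)\le a_{k-1}\widehat W(v)/s(v)^\alpha$.

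If $k<h$, then $s(v)\le\max\{1,\sigma M_k\}$. Hence $1/p_k\le a_k/s(v)^\alpha$, and the claim follows.

If $k=h$, then (4) and (5) give
$$\frac{p\,a_{h-1}}{s(t)^\alpha}=\max\Big\{\frac p{s(t)^\alpha},\ f_h\Big(\frac{\sigma M_{h-1}}{s(t)}\Big)^\alpha\Big\}\le\max\{3\theta,(3\sigma)^\alpha\}=3\theta.$$
This bounds $D(t)$. Since $3\theta\le1$, the bound on $B(t)$ follows too. $\square$

*Proof of Theorem 1.* Condition (4) implies $\sigma\le\theta$, so (6) applies. By Lemma 9, its last two terms add up to at most $(\varepsilon/4+9h\eta)\widehat W(t)/p\le\varepsilon\,\widehat W(t)/p$. $\square$

**Cache Misses.** Apart from redraws, whose cost is included in $T$, the scheduler incurs at most $Q^*_j$ misses at level $j$. The proofs also remain valid for any larger value of $L$. If $L$ is increased by $\ln W(t)$, then Lemma 6 and a union bound show that no task ever moves, with probability at least $1-\varepsilon/200$.

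## 4. A Lower Bound for Space-Bounded Schedules

The small dilation in Theorem 1 cannot be avoided, even by an offline scheduler that moves tasks for free. The metrics in this section use bulk loading. The lower bound on time counts only instructions, so it holds under both conventions.

**Theorem 10.** *Let $\sigma=1/c$ for a positive integer $c$, let $\alpha=1/2$, and let $h\ge2$. There is an $h$-level PMH whose parallelism is less than $1/2$ and depends only on $c$. On it, there are arbitrarily large fork-join programs with $\widehat Q_j=Q^*_j$ for all $j$, for which every SB schedule with dilation $\sigma$ takes time at least*
$$\frac14\Big(1+\frac\sigma4\Big)^{h-1}\cdot\frac1p\sum_{j=0}^{h-1}C_j\widehat Q_j .$$

*Proof.* Let $F=12c$. The machine has $f_j=F-1$, $M_j=cF^{2j}$ and $C_j=1$ at every level. Its parallelism is $\ln(F-1)/(2\ln F)<1/2$.

Let $A_0$ be one instruction. To build $A_k$, take $F^2$ copies of $A_{k-1}$ on disjoint words. A **round** runs $F-1$ of them in series, and then the other $N=F^2-F+1$ in parallel. The program $A_k$ consists of two successive rounds on the same words. Finally, $t$ is the parallel composition of $n\ge cF^2$ disjoint copies of $A_{h-1}$.

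Since $s(A_k)=F^{2k}=\sigma M_k$, the $k$-tasks of the program are the copies of $A_k$. By Claim 12 in the appendix, $\widehat Q_j=Q^*_j=2^{-j}Q^*_0$. Hence $\sum_jC_j\widehat Q_j\le2Q^*_0$.

Let $I_k=(2F^2/(F-1))^k$ be the number of instructions in $A_k$ divided by $p_k$. We find numbers $r_k$ such that every copy of $A_k$ is anchored for time at least $r_kI_k$. We can take $r_0=1$.

For $k\ge1$, the serial part of a round needs anchored time at least $(F-1)r_{k-1}I_{k-1}$. The parallel part needs at least
$$\frac N{F-1}\,I_{k-1}\max\{1,\ \sigma r_{k-1}\}.$$
The first entry of the maximum comes from counting instructions. The second holds because each of the $F-1$ nodes below the anchor holds at most $c$ copies of $A_{k-1}$ at once.

The four parts of $A_k$ occupy disjoint times. Both $(F-1)^2/F^2$ and $N/F^2$ are at least $\phi=1-2/F=1-\sigma/6$. Adding the four parts and dividing by $I_k$, we can therefore take
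$$r_k=\phi\big(r_{k-1}+\max\{1,\sigma r_{k-1}\}\big).$$

Put $y_k=1+\sigma r_k$. Since $\max\{1,\sigma r_{k-1}\}\ge y_{k-1}/2$, we have
$$y_k\ge\phi\,(1+\sigma/2)\,y_{k-1}\ge(1+\sigma/4)\,y_{k-1}.$$
The argument for the parallel part also applies at the root. It shows that the schedule takes time at least
$$\max\{1,\sigma r_{h-1}\}\,\frac{Q^*_0}p\ \ge\ \frac12\Big(1+\frac\sigma4\Big)^{h-1}\frac{Q^*_0}p.\qquad\square$$

So bounded overhead on all $h$-level machines with parallelism at most $\alpha=1/2$ requires $\sigma=O(1/h)$. For $\sigma\ge1/h$ and constant $\varepsilon$, the machines above have $L=O(h\log h)$. Among machines with $L$ polynomial in $h$, a dilation of $h^{-\Theta(1)}$ is therefore both necessary and sufficient.

**Corollary 11.** *Take $c=3$ above, so that $p=35^h$, and let $n$ be large enough. Every SB schedule with dilation $1/3$ takes time $p^{\Omega(1)}\cdot Q^*_0/p$. The quota scheduler, with a suitable dilation, takes expected time $O(\log h)\cdot Q^*_0/p$.*

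*Proof.* The first statement follows from Theorem 10. For the second, take $\varepsilon=1$. Then $L=O(h)$ and $\theta=\Omega(h^{-4})$. Choose $d=O(\log h)$ so that the dilation $F^{-2d}/3$ is at most $\theta^2$. Then (4) holds for $\alpha=1/2$, and (5) holds for large $n$. By Claim 12, $\sum_j\widehat Q_j=\sum_jQ^*_j\le(d+2)Q^*_0$ at this dilation. Theorem 1 now gives the bound. $\square$

## 5. Related Work and Comparison

**Space-Bounded Schedulers.** Chowdhury, Ramachandran, Silvestri and Blakeley [5] introduced scheduling by task size. Blelloch et al. [2] introduced the effective cache complexity and proved a bound of the form (1) for fork-join programs. Dinh, Simhadri and Tang [7] introduced the ND model and extended the bound to it. Our models and cache metrics come from these papers, and [2, 7] are the closest earlier results. Simhadri et al. [12] formalized the class of SB schedulers and evaluated them experimentally. We know of no later improvement to the overhead in (1).

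**Other Cache-Efficient Schedulers.** Chowdhury, Ganapathi, Tang and Tithi [4] transform dynamic programming algorithms into wavefront algorithms that run well under fork-join schedulers. Cole and Ramachandran [6] and Gu, Napier and Sun [10] bound the extra misses caused by steals. Tang and Gao [13] give balanced partitions of particular algorithms for private caches. These results concern particular algorithms or simpler cache models.

**Techniques.** The chain argument in Lemma 4 is Graham's [9]. Charging the remaining steps to a saturated resource follows the approach of Garey and Graham [8]. Random assignment of tasks goes back at least to Karp and Zhang [11], and the use of logarithmic slack to balance a random assignment appears in Valiant's work [14]. Celis, Reingold, Segev and Wieder [3] analyze loads level by level in a tree of bins, as we do in Lemma 6. Redrawing after an overflow is the usual device of rehashing. What we add is a plan with nested quotas that is independent of the placement, and its analysis in Lemmas 3–5.

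**Limitations.** Theorem 1 evaluates the cache complexities at smaller sizes than (1) does. So (1) can be the better bound when there are few levels, or when a program's locality degrades sharply as the cache shrinks. Our upper and lower bounds on $1/\sigma$ are different polynomials, and we do not know whether randomization or the factor $L$ is needed. The gap between $\alpha$ and the machine's parallelism in Theorem 10 shrinks with $\sigma$, so a fixed gap might permit a larger dilation. Like the scheduler of [7], ours waits until a task is ready before starting it, and we have not analyzed the cost of its bookkeeping.

## A. Cache Complexity Calculations

**Claim 12.** *Consider the machine and program of Theorem 10, with $\alpha=1/2$, bulk loading, and dilation $F^{-2d}/c$ for an integer $d\ge0$. Then $\widehat Q_j=Q^*_j=2^{-\max\{0,j-d\}}Q^*_0$ for $0\le j<h$.*

*Proof.* Apart from loads, the $j$-tasks are the copies of $A_m$ with $m=\max\{0,j-d\}$. Each has $(2F^2)^m$ instructions and $F^{2m}$ charges at level $j$. This gives the value of $Q^*_j$. Also, $\widehat Q_j(u)=F^{2m}$ for each such task $u$.

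Now let $v$ be a task above level $j$ that is not a load. Its loads carry no charges at level $j$, so we may ignore them. For some $i,r\ge0$ and $g\in\{1,n\}$, the task consists of $g$ parallel copies of $A_{i+r}$, and its other children are copies of $A_i$.

There are $g(2F^2)^r$ such children, all with the same value of $\widehat Q_j$. A chain contains at most $(2F)^r$ of them, and $(s(v)/s(A_i))^{1/2}=\sqrt g\,F^r$. So the chain term of $\widehat Q_j(v)$ never exceeds the sum over the children. Induction on the level gives $\widehat Q_j=Q^*_j$. $\square$

**The One-Step Reading of $\widehat Q$.** Suppose that the maximum defining $\widehat Q_j$ were applied only once, directly to the $j$-tasks of $t$. Take $h=2$, $\alpha=1/2$ and $\sigma=1/3$. Let $f_1=p$, $f_2=1$, $C_0=C_1=1$, $M_0=1$ and $M_1=3m$, where $m=p^3$. This machine has parallelism at most $1/3$.

Let $t$ consist of $n\ge m$ parallel strands, each reading its own $m$ words once. The one-step values at levels $0$ and $1$ are
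$$\max\{nm,\ \sqrt{nm}\cdot m\}\qquad\text{and}\qquad\max\{nm,\ \sqrt{nm}\cdot\sqrt m\},$$
and both equal $nm$. So (1) would promise time $O(nm/p)$. But at most three strands can be anchored at once, and every SB schedule takes time at least $nm/3$.
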